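# Exact minimax asymptotics for interpolation with arbitrary random design, and sphere packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function is observed without noise at $n$ independent points from an arbitrary distribution on $[0,1]^d$, and is to be estimated in the $L_1$ norm of that distribution. We show for all $p$ and $d$ that the minimax risk, multiplied by $n^{\min\{p/d,1\}}$, converges to a positive finite limit. For $p<d$ the limit is $C\kappa_{p,d}$, where $\kappa_{p,d}$ grows like $d^{p/2}$. For $p\le1$ and for $p=2$ we determine $\kappa_{p,d}$ up to a factor $1+O(\log d/d)$ in terms of the optimal sphere packing density of $\mathbb R^d$. In high dimension the uniform design turns out to be far from least favourable.

*AMS classification:* Primary 62G08; secondary 62C20, 52C17.

*Key words and phrases:* Interpolation, $L_1$ error, minimax constant, random design, sphere packing.

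## 1. Introduction

Suppose that $X,X_1,\dots,X_n$ are independent with a common unknown distribution on $[0,1]^d$, and that the values $Y_i=m(X_i)$ of an unknown smooth function are observed exactly. An estimate $m_n$ built from these observations is judged by its risk
$$\mathbf E\int|m_n(x)-m(x)|\,\mathbf P_X(dx).$$
Kohler and Krzyżak (2013) asked how small this can be made without assumptions on the design. For $(p,C)$-smooth functions with $p\le1$, they bounded the risk of the nearest neighbor estimate by $c_1n^{-p/d}$ if $p<d$, and by $c_2(\log n)/n$ if $p=d=1$, with unspecified constants. They also gave lower bounds of order $n^{-p/d}$, using the uniform design, and of order $1/n$, using two-point designs.

In this paper we replace these bounds by asymptotic equalities, for every smoothness and dimension, and we study the constant. In high dimension it is governed by sphere packing. For Lipschitz functions, finding its first order asymptotics in $d$ is equivalent to finding the exponential order of the optimal packing density, and an explicit estimate attains these asymptotics.

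Most later work on noiseless observations restricts the design. Bauer et al. (2017) obtained optimal supremum norm rates for densities bounded away from zero, Krieg, Novak and Sonnleitner (2022) treated Sobolev classes under uniform sampling, and Kohler (2014) considered adaptively chosen points. Hinrichs et al. (2020) computed an exact constant for Lipschitz functions and uniform points, with the supremum over functions taken inside the expectation.

Arbitrary designs are studied in learning theory under the name of realizable regression, cf. Bartlett and Long (1998), Aden-Ali et al. (2023), Attias et al. (2023) and Høgsgaard, Larsen and Zou (2026). These papers bound the error by scale-sensitive dimensions. For Lipschitz classes the relation of such dimensions to packing numbers is known, cf. Gottlieb, Kontorovich and Krauthgamer (2014). To our knowledge, neither the existence of the distribution-free minimax constant nor its asymptotic value has been established before.

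Section 2 states the results, and Section 3 contains the proofs.

## 2. Main results

**Definition 1** *Write $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. A $k$ times continuously differentiable $m:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth if*
$$\|D^km(x)-D^km(z)\|\le C\|x-z\|^\beta\qquad(x,z\in\mathbb R^d).$$
*Vectors carry the Euclidean norm, and derivatives carry the corresponding operator norm.*

Kohler and Krzyżak (2013) measure $D^km$ by its largest partial derivative instead. The two definitions coincide for $p\le1$. Theorem 1 and its proof are valid for either one, with a constant that may depend on the choice.

Let
$$R_n=\inf_{m_n}\ \sup_{\mathbf P_X,\,m}\ \mathbf E\int|m_n(x)-m(x)|\,\mathbf P_X(dx).$$
The supremum runs over all distributions on $[0,1]^d$ and all $(p,C)$-smooth $m$ with $|m|\le B$ on $[0,1]^d$. For $p\le1$ we allow $B=\infty$, which is exactly the setting of Theorem 1 of Kohler and Krzyżak (2013). For $p>1$ we require $B<\infty$, since otherwise linear functions and a two-point design make the risk infinite.

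**Theorem 1** *Let $p,C,B>0$ and $d\in\mathbb N$.*

*a) If $p<d$, there is $\kappa_{p,d}\in(0,\infty)$, depending only on $p$ and $d$, such that for $B\ge2d^pC$*
$$\lim_{n\to\infty}n^{p/d}R_n=C\kappa_{p,d}.$$

*b) If $p\ge d$, then $nR_n$ converges to a limit in $(0,\infty)$, which may also depend on $B$ and $C$.*

To evaluate $\kappa_{p,d}$, let $\omega_d$ be the volume of the unit ball, let $\Delta_d$ be the optimal sphere packing density of $\mathbb R^d$, and put
$$\rho_d=2(\Delta_d/\omega_d)^{1/d}.$$
If $\mathcal N(t)$ is the largest number of points of $[0,1]^d$ with mutual distances at least $t$, then
$$\mathcal N(t)\sim(\rho_d/t)^d\qquad(t\to0).\tag{1}$$
Since $2^{-d}\le\Delta_d\le1$ and $\omega_d^{-1/d}\sim\sqrt{d/(2\pi e)}$, the number $\rho_d$ is of order $\sqrt d$.

For $p\le1$ we use the midpoint of the largest and the smallest interpolant,
$$m_n(x)=\frac12\Big(\min_j\big(Y_j+C\|x-X_j\|^p\big)+\max_j\big(Y_j-C\|x-X_j\|^p\big)\Big).\tag{2}$$
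This rule is classical in optimal recovery, cf. Beliakov (2006).

**Theorem 2** *Let $p\le1$. For every design, every $(p,C)$-smooth $m$, every $n$ and every $t>0$, the estimate (2) satisfies*
$$\mathbf P\Big\{|m_n(X)-m(X)|>\frac{Ct^p}2\Big\}\le\frac{2\mathcal N(t)}{n+1}.\tag{3}$$
*If moreover $p<d$, then*
$$\Big(\frac p{ed}\Big)^{p/d}\,\frac{\rho_d^p}2\ \le\ \kappa_{p,d}\ \le\ \frac{2^{p/d}d}{d-p}\,\frac{\rho_d^p}2,\tag{4}$$
*and the upper bound is achieved by (2). In particular,*
$$\kappa_{p,d}=\Big(1+O\Big(\frac{\log d}d\Big)\Big)\frac{\rho_d^p}2\qquad(d\to\infty).$$

For $p=1$ this says
$$\Delta_d^{1/d}=(1+o(1))\sqrt{2\pi e/d}\ \kappa_{1,d}.$$
The bound $\Delta_d\le2^{-(0.599+o(1))d}$ of Kabatiansky and Levenshtein (1978) therefore gives $0.12\sqrt d\le\kappa_{1,d}\le0.16\sqrt d$ for large $d$. In dimension 24, the optimality of the Leech lattice (Cohn et al. (2017)) means $\rho_{24}=2$, so $0.84\le\kappa_{1,24}\le1.08$.

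For $p>1$, points at which the function can take arbitrary signs need not be separated, because its derivatives can vary as well. Nevertheless, the order of the constant is the same, and for functions with Lipschitz gradient sphere packing again gives its first order asymptotics.

**Theorem 3** *a) For every $p>0$ there are $c,c'>0$ such that $c\,d^{p/2}\le\kappa_{p,d}\le c'd^{p/2}$ for all large $d$.*

*b) As $d\to\infty$,*
$$\kappa_{2,d}=\Big(1+O\Big(\frac{\log d}d\Big)\Big)\frac{\rho_d^2}8.$$

Kohler and Krzyżak (2013) observed that uniform and arbitrary designs can have different rates. For $p<d$ the rates agree, but the next result shows that the constants can be very different.

**Theorem 4** *Let $p\le1$ and $d\ge3$, and let $X$ be uniform on $[0,1]^d$. There are estimates $m_n$ such that*
$$\limsup_{n\to\infty}\ n^{p/d}\sup_m\mathbf E\int|m_n(x)-m(x)|\,\mathbf P_X(dx)\le c\,C\,d^{-p/2},$$
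*where the supremum is over all $(p,C)$-smooth functions and $c$ is an absolute constant.*

Thus an arbitrary design costs a factor of order at least $d^p$.

In all these statements $n$ tends to infinity before $d$ does. We do not obtain a closed form for $\kappa_{p,d}$ in a fixed dimension, and the estimate that attains it exactly is not explicit.

## 3. Proofs

By scaling we assume $C=1$. Let $\mathcal H$ be the class of $(p,1)$-smooth functions, and let $\mathcal H_B$ consist of those bounded by $B$ on the cube. Let $\mathcal P$ be the space of polynomials of degree at most $k$, and $D=\binom{d+k}k$ its dimension. The Taylor polynomial $T_z\in\mathcal P$ of $m\in\mathcal H$ at $z$ satisfies
$$|m(x)-T_z(x)|\le\tau\|x-z\|^p,\tag{5}$$
where $\tau=1$ under Definition 1 and $\tau=d^{k/2}$ for the version with partial derivatives.

A class *shatters* $x_1,\dots,x_N$ *with margin $a$* if it attains every vector of $\{-a,a\}^N$ at these points. Suppose that $\mathcal H_B$ does so. Put masses $w_i$ on the points and choose the signs independently at random. The sign at an unobserved point is independent of the data, so
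$$R_n\ge a\sum_iw_i(1-w_i)^n.\tag{6}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. For $t$-separated points, consider $\sum_i\pm\psi(4\|x-x_i\|^2/t^2)$. The summands have essentially disjoint supports. Hence the derivatives of order $j\le k+1$ have operator norm $O(t^{-j})$, uniformly in $d$. It follows that, for some $c_p>0$ depending only on $p$,
$$t\text{-separated sets are shattered with margin }c_pt^p\text{ by members of }\mathcal H\text{ bounded by }c_pt^p.\tag{7}$$
Use (6) and (7) with $n$ equally weighted points, and also with two points of masses $1/(n+1)$ and $n/(n+1)$. This recovers the known bound $\liminf n^{\min\{p/d,1\}}R_n>0$.

### 3.1. Proof of Theorem 1

We first construct an interval that is certain to contain $m(x)$, using polynomial reproduction (cf. Wendland (2005)). Suppose that the evaluations at some design points $x_j$, $j\in J$, are linearly independent on $\mathcal P$, and that $P(x)=\sum_{j\in J}w_jP(x_j)$ for all $P\in\mathcal P$. By (5), the number $y=m(x)$ satisfies
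$$\Big|y-\sum_{j\in J}w_jm(x_j)\Big|\le\tau\Big(\|x-z\|^p+\sum_{j\in J}|w_j|\,\|x_j-z\|^p\Big)\qquad(z\in\mathbb R^d).$$
Let $I(x)$ be the closed interval of all $y$ satisfying these inequalities for all such $J$, and let $\ell(x)\in[0,\infty]$ be its length. There are finitely many $J$, and rational $z$ suffice, so the endpoints are measurable.

Put $A=2\tau(D+1)$ and $A_1=(2\sqrt d)^pD^{p/d}A$.

**Lemma 1** *Let $x_1,\dots,x_N\in[0,1]^d$, and let $\ell_i$ be the length of the interval at $x_i$ computed from the other points. No point of $\mathbb R^d$ lies in more than $D$ of the open balls with centers $x_i$ and radii $(\ell_i/A)^{1/p}$. Moreover,*
$$\#\{i:\ell_i>t\}\le D+(A_1/t)^{d/p}\qquad(t>0).\tag{8}$$

**Proof.** Suppose that $z$ lies in $D+1$ of the balls. The evaluations at their centers are linearly dependent on $\mathcal P$. Take a minimal dependent subset, with relation $\sum_j\lambda_jP(x_j)=0$ and all $\lambda_j\ne0$. Choose $i$ in this subset maximizing $|\lambda_i|\,\|x_i-z\|^p$. The weights $w_j=-\lambda_j/\lambda_i$ give $\ell_i\le A\|x_i-z\|^p$, a contradiction.

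Now partition the cube into $\lceil\sqrt d\,(A/t)^{1/p}\rceil^d$ equal subcubes. Their diameter is at most $(t/A)^{1/p}$, so each contains at most $D$ points with $\ell_i>t$. Since $\lceil s\rceil\le\max\{1,2s\}$, this proves (8). □

For $\mathcal H_B$ with $B<\infty$ we also intersect $I(x)$ with $[-B,B]$, and we put $L=2B$. If $B=\infty$, then $p\le1$ and $\ell(x)\le L:=2d^{p/2}$ for $n\ge1$. After projection onto the interval, any estimate $\hat m$ has error at most
$$\min\{|\hat m-m|,\ell,L\}\le\min\{|\hat m-m|,t\}+(\min\{\ell,L\}-t)_+.\tag{9}$$
For $p<d$, exchangeability of $X_1,\dots,X_n,X$ and integration of (8) give
$$\mathbf E(\min\{\ell(X),L\}-t)_+\le\frac1{n+1}\Big(DL+\frac p{d-p}\,t\,(A_1/t)^{d/p}\Big).\tag{10}$$
Both inequalities also hold on all of $\mathcal H$, with $L=1$, when the error is truncated at 1.

**Proof of part b).** Comparing volumes in Lemma 1 gives
$$\omega_d\sum_i\min\{\ell_i/A,1\}^{d/p}\le3^dD.$$
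As $d/p\le1$, the sum $\sum_i\min\{\ell_i,L\}$ is bounded independently of $N$. By exchangeability, $nR_n$ is bounded.

Fix $\varepsilon\in(0,1)$ and $N\ge n\ge2$, and put $w=(1-\varepsilon)(n-1)/N$. We turn an estimate for $N$ observations into one for $n$ observations. Mark each of $N$ positions independently with probability $w$. If at most $n-1$ are marked, fill them with $(X_2,Y_2),(X_3,Y_3),\dots$, fill the others with $(X_1,Y_1)$, and apply the given estimate. Otherwise predict $Y_1$, with error at most $L$.

By Chernoff's bound, the second case has probability at most $e^{-c_\varepsilon(n-1)}$, uniformly in $N$. In the first case, given $X_1$, the constructed sample coincides with an independent sample from $(1-w)\delta_{X_1}+w\mathbf P_X$. This measure dominates $w\mathbf P_X$. Averaging the predictions over the marks removes the randomization, so
$$(n-1)R_n\le\frac{NR_N}{1-\varepsilon}+nLe^{-c_\varepsilon(n-1)}.$$
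Let $N\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. We obtain $\limsup nR_n\le\liminf NR_N$. □

**Proof of part a).** We use a subdivision argument of the kind familiar from quantization theory (cf. Graf and Luschgy (2000)). Since $\mathcal H_B$ is not invariant under rescaling, we begin with $\mathcal H$.

Let $\bar R_n$, $n\ge0$, be the minimax risk over $\mathcal H$ and all designs for the loss $\min\{|m_n-m|,1\}$. Put
$$\alpha=1-p/d,\qquad S(0)=0,\qquad S(N)=N\bar R_{N-1}.$$
Let $\hat S$ be the least concave majorant of this sequence on $[0,\infty)$. Then $0\le\hat S(s)\le s$, and $\hat S$ is nondecreasing.

*Step 1: $\hat S(N)/N^\alpha$ converges.* Partition the cube into $M^d$ equal cells. The map $m\mapsto M^pm(z+\cdot/M)$ preserves $\mathcal H$. In each cell, use the rescaled version of an estimate whose risk is arbitrarily close to $\bar R_j$, where $j$ is the number of observations in that cell.

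Let $N_\nu$ count those of the $N$ points $X_1,\dots,X_{N-1},X$ that lie in cell $\nu$. Given their cells, the points are independent with the corresponding conditional distributions. Given the counts, $X$ lies in cell $\nu$ with probability $N_\nu/N$. Thus, up to an arbitrarily small term,
$$N\,\mathbf E\min\{|\hat m(X)-m(X)|,M^{-p}\}\le M^{-p}\,\mathbf E\sum_\nu S(N_\nu)\le M^{d-p}\hat S(N/M^d).$$
Apply (9) and (10) with $t=M^{-p}$. For a constant $c$ independent of $M$ and $N$ we get
$$S(N)\le M^{d-p}\big(\hat S(N/M^d)+c\big),\tag{11}$$
and the same bound for $NR_{N-1}$ when $N\ge2$.

The right-hand side of (11) is concave in $N$, so it also bounds $\hat S(N)$ for real $N$. For fixed $s>0$ choose $M=\lceil(N/s)^{1/d}\rceil$. Then
$$\limsup_{N\to\infty}\frac{\hat S(N)}{N^\alpha}\le\frac{\hat S(s)+c}{s^\alpha}.$$
Taking the lower limit as $s\to\infty$ shows that $\hat S(N)/N^\alpha$ has a finite limit $\kappa$, which depends only on $p$ and $d$. The same choice of $M$ gives $\limsup n^{p/d}R_n\le\kappa$. In particular $\kappa>0$.

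*Step 2: $n^{p/d}\bar R_n\to\kappa$.* A least concave majorant is affine on every interval in which it does not touch the sequence. Fix $\varepsilon>0$. Since $s^\alpha$ is strictly concave, Step 1 shows that $\hat S$ is not affine on $[N,(1+\varepsilon)N]$ for large $N$. So this interval contains an integer $N'$ with $S(N')=\hat S(N')$. As $\bar R_n$ is nonincreasing,
$$\frac{\hat S(N)}N\ge\bar R_{N-1}\ge\bar R_{N'-1}\ge\frac{\hat S(N)}{(1+\varepsilon)N}.$$
This proves the claim.

*Step 3: $\liminf n^{p/d}R_n\ge\kappa$.* For $B=\infty$ this follows from $R_n\ge\bar R_n$. For finite $B$ we build an estimate for $\mathcal H$ from one for $\mathcal H_B$.

Fix $\delta\in(0,1)$ and $p/d<\xi<\zeta<1$. Put $j=\lceil n^\zeta\rceil$ and $b=d^p$. Split $n+2j$ observations into parts of sizes $j,n,j$. Supremum norms below refer to the cube.

By (5) there is $P\in\mathcal P$ with $\|m-P\|_\infty\le b$. Let $\hat P$ be the first member of a fixed dense sequence in $\mathcal P$ that fits the first part of the data within $2b$. Then $|P-\hat P|\le3b$ at those points. Let $\mathcal Q$ be a finite $b$-net of $\{Q\in\mathcal P:\|Q\|_\infty\le3b/\delta\}$.

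From the second part we form $|\mathcal Q|+1$ candidates. For each $Q\in\mathcal Q$, subtract $\hat P+Q$ from the labels, apply an estimate with risk at most $R_n+1/n$ on $\mathcal H_B$, and add $\hat P+Q$ back. The last candidate is the point of $I(x)$ nearest to zero. We show that some candidate is good, distinguishing two cases.

*Case 1: every $Q\in\mathcal P$ with $\|Q\|_\infty=1$ satisfies $\mathbf P\{|Q(X)|>\delta\}>n^{-\xi}$.* The sets $\{|Q|>\delta\}$ form a class of finite VC dimension, say at most $v$. By the $\varepsilon$-net theorem (Blumer et al. (1989)), for large $n$ the first part misses one of them with probability at most
$$2(2ej/v)^v\,2^{-jn^{-\xi}/2}=o(1/n).$$
If it meets all of them, then $\|P-\hat P\|_\infty\le3b/\delta$. Hence some $Q\in\mathcal Q$ satisfies $\|m-\hat P-Q\|_\infty\le2b\le B$. The corresponding candidate has conditional risk at most $R_n+1/n$.

*Case 2: some $Q\in\mathcal P$ with $\|Q\|_\infty=1$ satisfies $\mathbf P\{|Q(X)|>\delta\}\le n^{-\xi}$.* Let $u(\delta)$ be the supremum of the volume of $\{|Q|\le2\delta\}\cap[0,1]^d$ over all $Q\in\mathcal P$ of norm one. These polynomials form a compact set, and their zero sets are null sets. Therefore $u(\delta)\to0$ as $\delta\to0$.

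They are also uniformly Lipschitz on the cube. So for $t\le t_0(\delta)$, every subcube in the proof of (8) that meets $\{|Q|\le\delta\}$ lies in $\{|Q|\le2\delta\}$. Counting only these subcubes, and using (8) for $t>t_0(\delta)$, gives
$$\mathbf P\{\ell(X)>t\}\le n^{-\xi}+\frac{c_\delta+u(\delta)(A_1/t)^{d/p}}n.$$
Integrate the minimum of this bound and 1 over $0<t<1$. The truncated risk of the last candidate is at most
$$\frac d{d-p}A_1\Big(\frac{u(\delta)}n\Big)^{p/d}+o(n^{-p/d}).$$
We fix $\delta$ so small that this is at most $\frac\kappa2n^{-p/d}$ for large $n$.

Finally, select the candidate with the smallest empirical truncated loss on the third part. Condition on the first two parts. A candidate with risk $r>0$ has empirical loss $\hat r$ with variance at most $r/j$, and
$$|\hat r-r|\le\varepsilon r+\frac{(\hat r-r)^2}{4\varepsilon r}.$$
The last term has expectation at most $1/(4\varepsilon j)$, while $r=0$ implies $\hat r=0$ almost surely. Summing these terms over the candidates, we see that the selected one has expected risk at most $\frac{1+\varepsilon}{1-\varepsilon}$ times the smallest risk, plus $O(1/j)$.

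All bounds are uniform in $m$ and $\mathbf P_X$. Therefore
$$\bar R_{n+2j}\le\frac{1+\varepsilon}{1-\varepsilon}\max\Big\{R_n,\frac\kappa2n^{-p/d}\Big\}+o(n^{-p/d}).$$
Since $j=o(n)$ and $\varepsilon$ is arbitrary, Step 2 completes the proof, with $\kappa_{p,d}=\kappa$. □

### 3.2. Proof of Theorem 2

Fix points $x_1,\dots,x_{n+1}$ and define the nonnegative numbers
$$u_i^\pm=\min_{j\ne i}\big\{\|x_i-x_j\|^p\pm(m(x_j)-m(x_i))\big\}.$$
When computed from the other points, the estimate (2) has error $|u_i^+-u_i^-|/2\le\max\{u_i^+,u_i^-\}/2$ at $x_i$. For $i\ne j$, the function values cancel in
$$u_i^++u_j^+\le2\|x_i-x_j\|^p.$$
Thus the points with $u_i^+>t^p$ are $t$-separated. The same holds for $u_i^-$, and exchangeability proves (3).

The error never exceeds $d^{p/2}/2$, so the risk is at most
$$\frac12\int_0^{\sqrt d}\min\Big\{1,\frac{2\mathcal N(t)}{n+1}\Big\}\,pt^{p-1}dt.$$
For any fixed $t_0>0$, the range $t>t_0$ contributes $O(1/n)$. By (1), for $p<d$ the whole expression is asymptotic to $\frac12t_n^p\big(1+\frac p{d-p}\big)$, where $t_n=\rho_d(2/n)^{1/d}$. This is the upper bound in (4).

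For the lower bound, values $\pm t^p/2$ on a $t$-separated set satisfy the Hölder condition with constant 1. They extend to $\mathbb R^d$ with the same constant (McShane (1934)), and truncation keeps the extension bounded by $t^p/2$. Hence (6) gives
$$R_n\ge\frac{t^p}2\Big(1-\frac1{\mathcal N(t)}\Big)^n$$
for small $t$. Take $t=\rho_d\,(p/(dn))^{1/d}$, so that $\mathcal N(t)\sim dn/p$, and let $n\to\infty$. □

### 3.3. Proof of Theorem 3

Let $V(a)$ be the largest number of points of the cube that $\mathcal H$ shatters with margin $a$, and put
$$\gamma=\limsup_{a\to0}\ a\,V(a)^{p/d}.$$

If $r^p<a$, a ball of radius $r$ contains at most $D$ points of such a set. Otherwise there would be a nontrivial relation $\sum_i\lambda_iP(x_i)=0$ on $\mathcal P$ among points of the ball. Choosing the signs of the $\lambda_i$ as the pattern, (5) would give $a\sum|\lambda_i|\le r^p\sum|\lambda_i|$. Integrating over the center of the ball, we obtain for $N$ shattered points
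$$N\omega_dr^d\le D\cdot\operatorname{vol}\{z:\min_i\|z-x_i\|\le r\}.\tag{12}$$
The volume is at most $(1+2r)^d$. Together with (7) and (1), this shows
$$c_p\rho_d^p\le\gamma\le(D/\omega_d)^{p/d}.\tag{13}$$
Both sides are of order $d^{p/2}$, so part a) follows from the next lemma. Its second estimation stage is the threshold construction of Aden-Ali et al. (2023), which builds on Bartlett and Long (1998).

**Lemma 2** *For fixed $p$ we have $\kappa_{p,d}=(1+O(\log d/d))\,\gamma$ as $d\to\infty$.*

**Proof.** For $a\le1/2$, the argument for (6) gives $\bar R_n\ge a(1-1/V(a))^n$. Take $n=\lfloor pV(a)/d\rfloor$, and let $a\to0$ along a sequence attaining $\gamma$. Step 2 above yields
$$\kappa_{p,d}\ge(p/(ed))^{p/d}\gamma.$$

For the upper bound, let $d\ge2p$ and use $2n$ observations. From the first half compute $\tilde m(x)\in I(x)$, and condition on this half. For $s\in[-t,t]$, give a point the label 1 if $m-\tilde m>s+a$ there, the label 0 if $m-\tilde m<s-a$, and no label otherwise.

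On any finite set, the fully labelled vectors obtained as $m$ ranges over $\mathcal H$ have VC dimension at most $V(a)$. Indeed, suppose that functions $f_\sigma$ realize all patterns $\sigma\in\{-1,1\}^N$ on $N$ points. Then $h_\sigma=(f_\sigma-f_{-\sigma})/2$ belongs to $\mathcal H$ and satisfies $\sigma_ih_\sigma(x_i)>a$. By the separation theorem, the convex hull of their value vectors contains $[-a,a]^N$. Since $\mathcal H$ is convex, $N\le V(a)$.

We use the theorem of Haussler, Littlestone and Warmuth (1994): for a set of binary vectors of VC dimension $V$, there is a rule that predicts each coordinate from the others and makes at most $V$ errors on each vector of the set.

Discard the unlabelled observations of the second half. If $x$ is one of the remaining points, copy its label. Otherwise apply the rule to the lexicographically ordered set consisting of these points and $x$. Call the prediction $b_s(x)$. It is jointly measurable, because $\mathcal H$ is separable in the supremum norm on the cube and the labels are defined by strict inequalities. By exchangeability, the probability that $X$ has a label and $b_s(X)$ differs from it is at most $V(a)/(n+1)$.

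Set
$$\hat m(x)=\tilde m(x)-t+\int_{-t}^tb_s(x)\,ds.$$
Replacing $b_s$ by the indicator of $\{m-\tilde m>s\}$ would reproduce $m$ up to $(|m-\tilde m|-t)_+$. The values of $s$ at which $x$ has no label change the integral by at most $a$ in either direction. Hence (10) gives
$$R_{2n}\le a+\frac{2tV(a)}n+\frac{DL+t(A_1/t)^{d/p}}n.$$
Let $\gamma'>\gamma$ and choose
$$\theta=\frac1{dA_1},\qquad a=\gamma'(\theta n)^{-p/d},\qquad t=A_1(\theta n)^{-p/d}.$$
Then $V(a)\le\theta n$ for large $n$. Letting $n\to\infty$ and $\gamma'\to\gamma$, we obtain
$$\kappa_{p,d}\le(2dA_1)^{p/d}(\gamma+3/d).$$
The number $A_1$ grows at most polynomially in $d$, and $\gamma$ is bounded away from zero by (13). □

**Proof of part b).** Let $p=2$ and $d\ge3$. By Lemma 2 it suffices to show
$$\frac{\rho_d^2}8\le\gamma\le(1+2d^3)^{2/d}\,\frac{d+2}{d-1}\,\frac{\rho_d^2}8.\tag{14}$$

By the extension theorem of Wells (1973), values $y_i$ and gradients $g_i$ at finitely many points $x_i$ belong to a function with 1-Lipschitz gradient if and only if, for all $i,j$,
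$$\Big|y_i-y_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle\Big|\le\tfrac14\|x_i-x_j\|^2-\tfrac14\|g_i-g_j\|^2.\tag{15}$$
Taking all $g_i=0$ gives $V(a)\ge\mathcal N(\sqrt{8a})$, which proves the lower bound in (14).

For the upper bound we turn a shattered set into a packing, by discarding points and moving the others along averaged gradients. Moving points along normals is familiar from entropy bounds for convex sets, cf. Dudley (1974).

Let $a$ be small, and let $x_1,\dots,x_N$ be shattered with margin $a$, where $N=V(a)$. Choose $f_\sigma\in\mathcal H$ with $f_\sigma(x_i)=a\sigma_i$. For $\sigma$ uniform on $\{-1,1\}^N$ put
$$g_i=\nabla f_\sigma(x_i),\qquad v_{ij}=\mathbf E(\sigma_jg_i).$$

*Step 1: almost all $v_{ii}$ are small.* Suppose that $\|\nabla f_\sigma(z)\|>G$ for some $\sigma$ and some $z$ in the cube. By Taylor's formula, all $x_i$ then lie in a slab of width at most $(d+2)/G$. Inequality (12) with $r=\sqrt a/2$ gives
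$$N\le c_d(1/G+\sqrt a)\,a^{-d/2}.$$
For sufficiently large $G=G(d)$ and small $a$, this contradicts $N\ge\mathcal N(\sqrt{8a})$. So all gradients on the cube are bounded by $G$.

Partition the cube into finitely many cells of diameter at most $\delta$, and choose a point $z$ in each. For $x_i$ in the cell of $z$, the vector $v_{ii}$ is within $\delta$ of $\mathbf E(\sigma_i\nabla f_\sigma(z))$. By Bessel's inequality,
$$\sum_i\|\mathbf E(\sigma_i\nabla f_\sigma(z))\|^2\le G^2.$$
Therefore $\|v_{ii}\|\le2\delta$ for all but $c_{d,\delta}$ indices, where $c_{d,\delta}$ does not depend on $a$.

*Step 2: a large subset with small cross terms.* In the $L_2$ space of functions of $\sigma$, let $\Pi_i$ be the orthogonal projection onto the span of the $d$ components of $g_i$. The $\sigma_j$ are orthonormal, so $\sum_j\|\Pi_i\sigma_j\|_2^2\le d$.

Join $i\ne j$ if $\|\Pi_i\sigma_j\|_2>1/d$ or $\|\Pi_j\sigma_i\|_2>1/d$. This graph has average degree at most $2d^3$. By Turán's theorem it has an independent set $J$ with $|J|\ge N/(1+2d^3)$.

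Let $i\ne j$ belong to $J$, and put $h=x_i-x_j$. Taylor's formula gives $|\langle g_i,h\rangle|\le2a+\|h\|^2/2$. Since $\langle g_i,h\rangle$ lies in the range of $\Pi_i$,
$$|\langle v_{ij},h\rangle|\le\frac1d\Big(2a+\frac{\|h\|^2}2\Big).\tag{16}$$
The same bound holds for $v_{ji}$.

*Step 3: the packing.* By (15),
$$\big|a(\sigma_i-\sigma_j)-\tfrac12\langle g_i+g_j,h\rangle\big|\le\tfrac14\|h\|^2.$$
Multiply the expression inside the absolute value by $\sigma_i-\sigma_j$ and take expectations. As $\mathbf E(\sigma_i-\sigma_j)^2=2$ and $\mathbf E|\sigma_i-\sigma_j|=1$, we get
$$8a\le\|h\|^2+2\langle v_{ii}-v_{jj},h\rangle+2\langle v_{ji}-v_{ij},h\rangle.$$
With $\lambda=1+2/d$, inequality (16) now yields
$$8a\Big(1-\frac1d\Big)\le\lambda\|h\|^2+2\langle v_{ii}-v_{jj},h\rangle\le\lambda\Big\|h+\frac{v_{ii}-v_{jj}}\lambda\Big\|^2.$$
So the points $x_i+v_{ii}/\lambda$, $i\in J$, are $t$-separated, where $t^2=8a(d-1)/(d+2)$. By Step 1, all but $c_{d,\delta}$ of them lie in $[-2\delta,1+2\delta]^d$. Hence
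$$\frac{V(a)}{1+2d^3}\le c_{d,\delta}+\mathcal N\Big(\frac t{1+4\delta}\Big).$$
Let $a\to0$, use (1), and then let $\delta\to0$. This proves (14). □

### 3.4. Proof of Theorem 4

We correct a first estimate by estimating the Fourier coefficients of its residual, as in Wasilkowski and Woźniakowski (2007). Here $c$ denotes absolute constants, and $n$ is large depending on $p$ and $d$.

Use $2n$ observations, and let $\tilde m$ be the estimate (2) computed from the first half. Since $d/(d-2p)\le3$, integration of (3) gives
$$\mathbf E\|\tilde m-m\|_2^2\le c\,d\,n^{-2p/d}.$$

Let $e_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal cosine basis of $L_2([0,1]^d)$, so that $e_\nu^2\le2^d$. Define $r$ by $\omega_dr^d=n/d^2$. Then $1/r\le c\,d^{-1/2}n^{-1/d}$. Let $\Pi$ be the projection onto the $e_\nu$ with $\|\nu\|\le r$. Their number $K$ satisfies $2^dK\sim n/d^2$. Put
$$\hat m=\Pi\tilde m+\sum_{\|\nu\|\le r}\Big(\frac1n\sum_{i=n+1}^{2n}(Y_i-\tilde m(X_i))\,e_\nu(X_i)\Big)e_\nu.$$
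Given the first half, this estimate has mean $\Pi m$. Therefore
$$\mathbf E\|\hat m-\Pi m\|_2^2\le\frac{2^dK}n\,\mathbf E\|\tilde m-m\|_2^2\le c\,d^{-1}n^{-2p/d}.$$

To bound the bias, let $g(x)=\inf_{z\in[0,1]^d}\{m(z)+r^{1-p}\|x-z\|\}$. This function is $r^{1-p}$-Lipschitz, and $0\le m-g\le r^{-p}$ on the cube. Parseval's identity gives $\|g-\Pi g\|_2\le\|\nabla g\|_2/(\pi r)$. Hence
$$\|m-\Pi m\|_2\le2r^{-p}\le c\,d^{-p/2}n^{-p/d}.$$
The $L_1$ norm is at most the $L_2$ norm, and $d^{-1/2}\le d^{-p/2}$, so the assertion follows. □

## References

[1] Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

[2] Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

[3] Bartlett, P. L. and Long, P. M. (1998). Prediction, learning, uniform convergence, and scale-sensitive dimensions. *Journal of Computer and System Sciences*, **56**, pp. 174–190.

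[4] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, **160**, pp. 93–104.

[5] Beliakov, G. (2006). Interpolation of Lipschitz functions. *Journal of Computational and Applied Mathematics*, **196**, pp. 20–44.

[6] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, **36**, pp. 929–965.

[7] Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2017). The sphere packing problem in dimension 24. *Annals of Mathematics*, **185**, pp. 1017–1033.

[8] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10**, pp. 227–236.

[9] Gottlieb, L.-A., Kontorovich, A. and Krauthgamer, R. (2014). Efficient classification for metric data. *IEEE Transactions on Information Theory*, **60**, pp. 5750–5759.

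[10] Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer-Verlag, Berlin.

[11] Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, **115**, pp. 248–292.

[12] Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2020). On the power of random information. In *Multivariate Algorithms and Information-Based Complexity*, De Gruyter, Berlin, pp. 43–64.

[13] Høgsgaard, M. M., Larsen, K. G. and Zou, L.-Y. (2026). The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.

[14] Kabatiansky, G. A. and Levenshtein, V. I. (1978). Bounds for packings on a sphere and in space. *Problems of Information Transmission*, **14**, pp. 1–17.

[15] Kohler, M. (2014). Optimal global rates of convergence for noiseless regression estimation problems with adaptively chosen design. *Journal of Multivariate Analysis*, **132**, pp. 197–208.

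[16] Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics and Probability Letters*, **83**, pp. 1871–1879.

[17] Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, **91**, pp. 2715–2738.

[18] McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, **40**, pp. 837–842.

[19] Wasilkowski, G. W. and Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation*, **76**, pp. 965–988.

[20] Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, **8**, pp. 135–152.

[21] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press, Cambridge.
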